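# Optimal Harnack Inequalities for Bounded Solutions of the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under nonnegative Ricci curvature, the heat equation satisfies two sharp Harnack inequalities. That of Li and Yau compares different times, but cannot use an upper bound on the solution. That of Bakry and Ledoux is optimal for bounded solutions, but only at equal times. We find the optimal inequality for bounded solutions at arbitrary points and times. The starting point is the Neyman–Pearson analysis of input-dependent randomized smoothing, whose worst cases are balls. We show that its non-central chi-squared bounds hold unchanged on these manifolds: every $f$-divergence between two heat kernels is at most its Euclidean value. The comparison characterizes the condition $CD(0,N)$. At distinct times, a single nontrivial equality forces the manifold to be Euclidean.

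## 1. Introduction

Let $M$ be a complete $n$-dimensional Riemannian manifold with $\mathrm{Ric}\ge0$, and let $P_t=e^{t\Delta/2}$. For $x,y\in M$ at distance $d$, times $0<s<t$ and $f\ge0$, Li and Yau (1986) proved
$$P_tf(y)\ \ge\ (s/t)^{n/2}\,e^{-d^2/(2(t-s))}\,P_sf(x).$$
For $0\le f\le1$, Bakry and Ledoux (1996) proved that $\Phi^{-1}(P_tf)$ is $t^{-1/2}$-Lipschitz, where $\Phi$ is the standard normal distribution function.

These theorems are two limiting cases of one problem. *If $0\le f\le 1$ and $P_sf(x)=p$, which values can $P_tf(y)$ take?* The first is exact as $p\to0$, and the second when $s=t$. Entropy methods give estimates in between, but these are not attained (Section 5). To our knowledge, the exact answer was unknown even for $x=y$ on a surface.

In $\mathbb R^n$, the problem appears in another form in work on certified robustness. Súkeník, Kuvshinov and Günnemann (2022) smooth a classifier with Gaussian noise whose variance depends on the input. They regard the classifier as a test between two Gaussians with different means and variances. The worst test is a ball or the complement of a ball, and its power is a non-central chi-squared probability. We read the variance as time and ask whether curvature can make the two distributions easier to distinguish. It cannot.

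As an example, take a complete surface of nonnegative curvature and $x=y$. Our result reads
$$1-(1-p)^{s/t}\ \le\ P_tf(x)\ \le\ p^{s/t},$$
and both bounds are attained in the plane. For $p=0.99$ and $t=2s$, the lower bound is $0.9$, where the Li–Yau inequality gives $0.495$.

We make four contributions. First, we solve the problem in every dimension, also for weighted manifolds. Second, we obtain optimal two-sided bounds on the time derivative of a bounded solution. Third, we determine the equality cases and prove a converse. Finally, we show that the comparison fails for triples of heat kernels, so the restriction to tests between two distributions is essential. All proofs are in Appendix A.

## 2. Heat Kernels and the Worst-Case Test

Let $M$ be a complete connected Riemannian manifold of dimension $n$ without boundary, and let $V\in C^\infty(M)$. Put
$$L=\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle,\qquad \mathrm{Ric}_V=\mathrm{Ric}+\mathrm{Hess}\,V.$$
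The semigroup $P_t=e^{tL/2}$ has a smooth positive kernel $p_t(x,z)$ with respect to $m=e^{-V}\mathrm{vol}$.

Fix a real number $N\ge\max(n,2)$. The condition $CD(0,N)$ requires
$$\Gamma_2(v):=\tfrac12L|\nabla v|^2-\langle\nabla v,\nabla Lv\rangle\ \ge\ \frac{(Lv)^2}{N}$$
for all smooth $v$. Bochner's formula says that $\Gamma_2(v)=|\mathrm{Hess}\,v|^2+\mathrm{Ric}_V(\nabla v,\nabla v)$. The condition is equivalent to
$$\mathrm{Ric}_V\ge \frac{dV\otimes dV}{N-n}.$$
For $N=n$, this means that $V$ is constant and $\mathrm{Ric}\ge0$, and terms with denominator $N-n$ are omitted below.

We use the following standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 3). For $f\in C_c^\infty(M)$, the function $P_tf$ is smooth on $[0,\infty)\times M$ and $LP_tf=P_tLf$. Under $CD(0,N)$, we also have $P_t1=1$ and $|\nabla P_tf|\le\|\nabla f\|_\infty$.

Let $\chi_N^2(\lambda)$ be a chi-squared variable with $N$ degrees of freedom and non-centrality $\lambda$. Write $\nu_{\tau,r}$ for the law of $\tau\chi_N^2(r^2/\tau)$. Its density at $\xi>0$ is
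$$\tau^{-N/2}e^{-(\xi+r^2)/(2\tau)}\,\xi^{N/2-1}\,\psi\Big(\frac{r^2\xi}{\tau^2}\Big),\qquad \psi(a)=\sum_{j\ge0}\frac{2^{-N/2}(a/4)^j}{j!\,\Gamma(N/2+j)}.\tag{1}$$

Given $0<s<t$ and $d\ge0$, define
$$c=\frac d{t-s},\qquad \mu_\tau=\nu_{\tau,c\tau},$$
and let $F_\tau$ be the distribution function of $\mu_\tau$. By (1), the likelihood ratio $d\mu_t/d\mu_s$ is the increasing function
$$\ell(\xi)=\Big(\frac st\Big)^{N/2}\exp\Big(\frac{(t-s)\xi}{2st}-\frac{d^2}{2(t-s)}\Big).$$

The first lemma is the computation of Súkeník et al. (2022) in this notation.

**Lemma 2.1.** *Let $M=\mathbb R^n$, $V=0$, $N=n$ and $d=|x-y|$. Put $o=x-\frac{s}{t-s}(y-x)$. Then $p_t(y,z)/p_s(x,z)=\ell(|z-o|^2)$. The laws of $|z-o|^2$ under $p_s(x,\cdot)$ and $p_t(y,\cdot)$ are $\mu_s$ and $\mu_t$.*

The Neyman–Pearson regions are therefore bounded by spheres around $o$. A general manifold has no such center, and its likelihood ratios are not explicit. The Euclidean bound holds nevertheless.

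**Theorem 2.2 (comparison).** *Assume $CD(0,N)$. Let $x,y\in M$, $d=\mathrm{dist}(x,y)$ and $0<s<t$. For every Borel $f:M\to[0,1]$ and every $\kappa>0$,*
$$P_tf(y)-\kappa P_sf(x)\ \le\ \int(\ell-\kappa)_+\,d\mu_s.\tag{2}$$
*Consequently, for every convex $\Theta:(0,\infty)\to\mathbb R$,*
$$\int_M\Theta\Big(\frac{p_t(y,z)}{p_s(x,z)}\Big)\,p_s(x,z)\,dm(z)\ \le\ \int\Theta(\ell)\,d\mu_s.\tag{3}$$

**Corollary 2.3 (optimal Harnack inequality).** *In the same setting, if $P_sf(x)=p\in(0,1)$, then*
$$F_t\big(F_s^{-1}(p)\big)\ \le\ P_tf(y)\ \le\ 1-F_t\big(F_s^{-1}(1-p)\big).$$
*In $\mathbb R^n$ with $N=n$, every value in this interval occurs.*

Applying (2) to $1-f$ with $\kappa=\ell(0)$ gives $P_tf(y)\ge\ell(0)P_sf(x)$. This is the Li–Yau inequality, which our proof does not use. It corresponds to the left endpoint of the distribution of $\ell$, while Theorem 2.2 uses the whole distribution.

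## 3. How to Use the Curvature Bound

The proof has three steps.

1. Replace the missing distance to $o$ by a Bessel process of dimension $N$, coupled to the diffusion on $M$.
2. Apply the Neyman–Pearson bound to the endpoint of that process. This gives a differential inequality.
3. Integrate the inequality along a geodesic from $x$ to $y$.

To find the right quantity for the first step, let $B$ be Brownian motion in $\mathbb R^n$ and $u=P_tf$. Gaussian integration by parts gives
$$\mathbb E\big[f(x+B_t)\,|x+B_t-o|^2\big]=t^2\Delta u+2t\langle x-o,\nabla u\rangle+(|x-o|^2+nt)\,u.$$
If $|x-o|=r$ is fixed, the right side is largest when $x-o$ points along $\nabla u$. For a solution of $\partial_tu=Lu/2$ on $M$, we therefore define
$$Q(t,z,r)=t^2Lu(t,z)+2tr\,|\nabla u(t,z)|+(r^2+Nt)\,u(t,z).$$

**Lemma 3.1 (coupling).** *Assume $CD(0,N)$, and let $0\le\tau<T$. Let $u$ be a smooth solution on $[\tau,T]\times M$ with $u$, $|\nabla u|$ and $Lu$ bounded. For every $x\in M$ and $r\ge0$, there are jointly distributed $Y\in M$ and $R\ge0$ such that $Y$ has density $p_{T-\tau}(x,\cdot)$, $R^2$ has law $\nu_{T-\tau,r}$, and*
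$$Q(T,x,r)\le\mathbb E\,Q(\tau,Y,R).$$

The coupling depends on $u$, but the second step uses only its marginals. Put
$$\Psi(t,r,k)=\int(\xi-k)_+\,d\nu_{t,r}(\xi).$$

**Theorem 3.2 (differential form).** *Assume $CD(0,N)$. Let $f:M\to[0,1]$ be Borel and $u=P_tf$. For all $t>0$, $x\in M$, $r\ge0$ and $k\in\mathbb R$,*
$$Q(t,x,r)-k\,u(t,x)\ \le\ \Psi(t,r,k).$$

The choice $r=0$ isolates the time derivative. Let $\varphi_N$ be the density of the central variable $\chi_N^2$. For $0<p<1$, define
$$J_N(p)=2\xi\,\varphi_N(\xi),\qquad\text{where }\ \mathbb P(\chi_N^2>\xi)=p,$$
and put $J_N(0)=J_N(1)=0$.

**Corollary 3.3.** *In the setting of Theorem 3.2,*
$$-J_N(1-u)\ \le\ t\,Lu\ \le\ J_N(u).$$
*In particular,*
$$\|tLP_t\|_{L^\infty\to L^\infty}\ \le\ \frac{4\,(N/2)^{N/2}e^{-N/2}}{\Gamma(N/2)}.$$
*All these bounds are attained in $\mathbb R^n$ with $N=n$.*

The last constant is asymptotic to $2\sqrt{N/\pi}$. Thus a relative change of time must be at least of order $N^{-1/2}$ to be detectable. This is the scale of the curse of dimensionality found by Súkeník et al.

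## 4. Tightness of the Comparison

At equal times, the Bakry–Ledoux inequality is attained on every product $\mathbb R\times M'$. At distinct times, only one space is extremal.

**Theorem 4.1 (rigidity).** *Assume $CD(0,N)$. Suppose equality holds in (2) for one choice of $f$, $x$, $y$, $s<t$ and $\kappa>\ell(0)$. Then $N=n$, $V$ is constant, and $M$ is isometric to $\mathbb R^n$.*

Since $\ell(0)<1$, this covers total variation distance, which corresponds to $\kappa=1$.

The curvature assumption is also necessary.

**Theorem 4.2 (converse).** *Let $(M,V)$ be any complete weighted manifold. If (3) holds for all $x,y$, all $s<t$ and all convex $\Theta$, then $CD(0,N)$ holds.*

By the theorem of Blackwell (1953), the inequalities (3) are equivalent to the existence of a single Markov kernel that sends $\mu_s$ to $p_s(x,\cdot)$ and $\mu_t$ to $p_t(y,\cdot)$. One might hope for a kernel that works for all times at once. There need not be one even for three times.

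**Proposition 4.3.** *Let $x$ lie on the unit sphere $S^3$. There are times $\tau_1,\tau_2,\tau_3$ for which no Markov kernel from $\mathbb R^3$ to $S^3$ sends $\mathcal N(0,\tau_iI)$ to $p_{\tau_i}(x,\cdot)$ for all $i$.*

## 5. Related Work

At equal times, the Bakry–Ledoux estimate was developed into an isoperimetric Harnack inequality by Bakry, Gentil and Ledoux (2015). Wang (1997) proved the corresponding inequality for powers of $f$. Kuwada and Sturm (2013) compared total variation distances of heat kernels with those on space forms, again at equal times. In Euclidean space, the Bakry–Ledoux estimate is the certificate of Cohen, Rosenfeld and Kolter (2019), which Súkeník et al. extended to unequal variances.

For variation in time, Hamilton (1993) estimated the Laplacian of bounded solutions, with non-optimal constants. The closest results we know are the dimensional logarithmic Sobolev inequalities of Bakry and Ledoux (2006), the dimensional log-Harnack inequality of Wang (2011), and the hypercontractive bounds of Bakry, Bolley and Gentil (2012). These concern entropies and powers, and we claim no novelty for such choices of $\Theta$ in (3). They correspond to moment bounds on $\ell$, which lose information when applied to indicator functions. Theorem 2.2 gives the exact chi-squared tails.

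Several ingredients of our proof have precedents. The refinement of Bochner's inequality along the gradient direction is used by Bakry and Qian (2000). Arnaudon and Thalmaier (2010) prove Li–Yau estimates with submartingales. Eldan (2015) compares the heat martingale of a set with that of a one-dimensional model in Gaussian space. Comparing the distance from a fixed point with a Bessel process is classical, whereas our Bessel process is driven by the solution itself. The small-time expansion in Theorem 4.2 is standard.

## 6. Conclusions

Among complete manifolds of dimension $n\ge2$ with nonnegative Ricci curvature, two heat kernels are easiest to distinguish in $\mathbb R^n$. The balls that solve the Euclidean testing problem therefore give the optimal Harnack inequality for bounded solutions on all of them. We have not treated nonzero lower bounds on the curvature or nonsmooth spaces.

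## A. Proofs

We use the following facts about Bessel processes (Revuz and Yor, 1999, Chapter XI). Let $\beta$ be a real Brownian motion and $N\ge2$. The equation
$$d\rho_\theta=d\beta_\theta+\frac{N-1}{2\rho_\theta}\,d\theta,\qquad\rho_0>0,\tag{4}$$
has a unique strong solution, which stays positive. The variable $\rho_\theta^2$ has law $\nu_{\theta,\rho_0}$. The supremum of $\rho$ over a bounded time interval has all moments.

### Proof of Lemma 2.1

Take $o$ as the origin. Then $x=sv$ and $y=tv$ for a vector $v$ of length $c$, which gives the two laws. The formula for the ratio follows from
$$\frac{|z-sv|^2}{2s}-\frac{|z-tv|^2}{2t}=\frac{(t-s)|z|^2}{2st}-\frac{c^2(t-s)}2.\qquad\square$$

### Proof of Lemma 3.1

Fix $0<\varepsilon\le1$ and put
$$g=\sqrt{|\nabla u|^2+\varepsilon^2},\qquad e=\frac{\nabla u}g,\qquad H=\mathrm{Hess}\,u,\qquad b=Lu-H(e,e).$$

*A pointwise inequality.* We have $\nabla g=He$ and $(L/2-\partial_t)g^2=\Gamma_2(u)$. Hence
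$$(L/2-\partial_t)g=\frac D{2g},\qquad D:=|H|^2-|He|^2+\mathrm{Ric}_V(\nabla u,\nabla u).$$
The operator $A=I-e\otimes e$ is positive definite. By Cauchy–Schwarz,
$$(\operatorname{tr}AH)^2\le\operatorname{tr}A\cdot\operatorname{tr}(AH^2)=(n-|e|^2)\,(|H|^2-|He|^2).$$
Also $b=\operatorname{tr}AH-\langle\nabla V,\nabla u\rangle$. Put $N'=N-|e|^2=N-1+\varepsilon^2/g^2$. The curvature condition and a second use of Cauchy–Schwarz give
$$D\ \ge\ \frac{(\operatorname{tr}AH)^2}{n-|e|^2}+\frac{\langle\nabla V,\nabla u\rangle^2}{N-n}\ \ge\ \frac{b^2}{N'}.\tag{5}$$

*The coupling.* Let $X$ be the diffusion with generator $L/2$ started at $x$. It does not explode, because $P_t1=1$. For $0\le\theta\le T-\tau$, write $t=T-\theta$ and evaluate all functions at $(t,X_\theta)$.

By Itô's formula, a smooth function $v$ then has drift $(L/2-\partial_t)v$. Two such functions have covariation $\langle\nabla v_1,\nabla v_2\rangle\,d\theta$. In particular, $u$ and $Lu$ are local martingales.

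Let $W$ be a real Brownian motion independent of $X$, and define
$$d\beta=\frac{du+\varepsilon\,dW}{g},\qquad\beta_0=0.$$
This continuous local martingale has quadratic variation $\theta$, so it is a Brownian motion. Let $\rho$ solve (4) with $\rho_0=r+\varepsilon$. Then
$$d[\rho,u]=\Big(g-\frac{\varepsilon^2}g\Big)d\theta,\qquad d[\rho,g]=H(e,e)\,d\theta,$$
and $\rho^2+Nt$ is a local martingale.

*The drift.* Consider
$$Q^\varepsilon_\theta=t^2Lu+2t\rho g+(\rho^2+Nt)u.$$
The drifts of its three terms are, in order,
$$-2tLu,\qquad -2\rho g+t\Big(\frac{(N-1)g}\rho+\frac{\rho D}g+2H(e,e)\Big),\qquad 2\rho\Big(g-\frac{\varepsilon^2}g\Big).$$
By (5), their sum is at least
$$t\Big(\frac{N'g}\rho+\frac{\rho\,b^2}{N'g}-2b\Big)-\frac{\varepsilon^2}g\Big(\frac t\rho+2\rho\Big).$$
The first bracket is a square, and $g\ge\varepsilon$. So the drift of $Q^\varepsilon$ is at least $-\varepsilon(T/\rho+2\rho)$.

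*Passage to the limit.* Below, $C$ denotes constants independent of $\varepsilon$. Equation (4) gives
$$\mathbb E\int_0^{T-\tau}\frac{d\theta}{\rho_\theta}=\frac{2}{N-1}\,\mathbb E(\rho_{T-\tau}-\rho_0)\le C.$$
The boundedness assumptions give $|Q_\theta^\varepsilon|\le C(1+\sup\rho^2)$. Localization and dominated convergence therefore yield $\mathbb E\,Q^\varepsilon_{T-\tau}\ge Q_0^\varepsilon-C\varepsilon$. Since $0\le g-|\nabla u|\le\varepsilon$, it follows that
$$\mathbb E\,Q(\tau,X_{T-\tau},\rho_{T-\tau})\ \ge\ Q(T,x,r)-C\varepsilon.$$

The law of $X_{T-\tau}$ does not depend on $\varepsilon$. The law of $\rho^2_{T-\tau}$ tends to $\nu_{T-\tau,r}$, with bounded second moments. Hence the pairs $(X_{T-\tau},\rho_{T-\tau})$ converge in law along some sequence $\varepsilon\to0$, and the limit $(Y,R)$ has the required marginals. The function $Q(\tau,z,r')$ is continuous and bounded by $C(1+r'^2)$, so the expectations converge by uniform integrability. $\square$

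### Proof of Theorem 3.2

First let $f\in C_c^\infty(M)$ with $0\le f\le 1$. Lemma 3.1 applies on $[0,t]$. We have $Q(0,Y,R)=R^2f(Y)$ and $\mathbb Ef(Y)=u(t,x)$. Therefore
$$Q(t,x,r)-ku(t,x)\le\mathbb E\big[(R^2-k)f(Y)\big]\le\mathbb E(R^2-k)_+=\Psi(t,r,k).$$

For Borel $f$, choose $f_j\in C_c^\infty(M)$ with $0\le f_j\le1$ and $f_j\to f$ almost everywhere. Then $P_tf_j\to P_tf$ pointwise. By interior parabolic estimates, the derivatives also converge locally uniformly for $t>0$. $\square$

### Proof of Theorem 2.2

Write $\kappa=\ell(k)$ with $k\in\mathbb R$, using the formula for $\ell$ on the whole line. Put
$$h_\tau(\xi)=\tau^{-N/2}\exp\Big(-\frac\xi{2\tau}-\frac{c^2\tau}2\Big),\qquad a_\tau=c^2\tau^2+N\tau.$$
By (1), the density of $\mu_\tau$ is $h_\tau$ times a function that does not depend on $\tau$. Moreover,
$$2\tau^2\,\partial_\tau\log h_\tau(\xi)=\xi-a_\tau.\tag{6}$$
Differentiating under the integral, we find that $S(\tau)=\mu_\tau((k,\infty))$ satisfies
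$$2\tau^2S'+(a_\tau-k)S=\Psi(\tau,c\tau,k).\tag{7}$$

Let $\gamma:[s,t]\to M$ be a minimizing geodesic from $x$ to $y$. It has speed $c$. Put $U(\tau)=P_\tau f(\gamma_\tau)$. Then $U'\le Lu/2+c|\nabla u|$, so Theorem 3.2 gives
$$2\tau^2U'+(a_\tau-k)U\ \le\ Q(\tau,\gamma_\tau,c\tau)-kU\ \le\ \Psi(\tau,c\tau,k).\tag{8}$$
By (6), (7) and (8), the function
$$\tau\longmapsto\frac{U(\tau)-S(\tau)}{h_\tau(k)}\tag{9}$$
is nonincreasing on $[s,t]$. Since $h_t(k)/h_s(k)=\kappa$ and $\ell$ is increasing,
$$U(t)-\kappa U(s)\le S(t)-\kappa S(s)=\int(\ell-\kappa)_+\,d\mu_s.$$
This is (2).

Now take $f$ to be the indicator of $\{p_t(y,\cdot)>\kappa p_s(x,\cdot)\}$. This proves (3) for $\Theta(a)=(a-\kappa)_+$. Both likelihood ratios have mean one, so (3) is an equality for affine functions. It therefore also holds for $(\kappa-a)_+$. Every convex $\Theta$ is the sum of an affine function and
$$\int_{(0,1)}(\kappa-a)_+\,\Theta''(d\kappa)+\int_{[1,\infty)}(a-\kappa)_+\,\Theta''(d\kappa).$$
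Tonelli's theorem completes the proof. $\square$

### Proof of Corollary 2.3

Choose $k=F_s^{-1}(1-p)$ in the preceding proof. Then $U(s)=S(s)$, so $U(t)\le S(t)$. This is the upper bound. Applying it to $1-f$ gives the lower bound.

In $\mathbb R^n$, Lemma 2.1 shows that the bounds are attained by the indicators of a ball and of the complement of a ball, both centered at $o$. Their convex combinations give the intermediate values. $\square$

### Proof of Corollary 3.3

If $u(t,x)\in\{0,1\}$, then $f$ is almost everywhere constant and $Lu=0$. Otherwise, choose $\xi$ with $\mathbb P(\chi_N^2>\xi)=u(t,x)$. Theorem 3.2 with $r=0$ and $k=t\xi$ gives
$$tLu\le\mathbb E\big[(\chi_N^2-N)\mathbf 1_{\{\chi_N^2>\xi\}}\big]=2\xi\varphi_N(\xi).$$
Here we used $(2\xi\varphi_N)'=(N-\xi)\varphi_N$. The lower bound follows by passing to $1-f$.

The same derivative formula shows that $\max J_N=2N\varphi_N(N)$. Rescaling $[-1,1]$ to $[0,1]$ bounds the operator norm by $4N\varphi_N(N)$, which is the stated constant.

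In $\mathbb R^n$ we have $t\Delta P_tf(x)=\mathbb E[f(x+B_t)(|B_t|^2/t-n)]$. So equality holds for balls centered at $x$ and their complements. The norm is attained by $f(z)=\operatorname{sign}(|z-x|^2-nt)$. $\square$

### Proof of Theorem 4.1

Write $\kappa=\ell(k)$, so that $k>0$. By Theorem 3.2,
$$G(\tau,z,r,k'):=\Psi(\tau,r,k')-Q(\tau,z,r)+k'u(\tau,z)\ge0$$
for all values of the arguments. Equality in (2) makes (9) constant. Thus (8) consists of equalities, and $G(t,y,ct,k)=0$.

*Equality spreads to a dense set.* On $[s,t]\times M$, the function $Lu$ is bounded by Corollary 3.3. Then $|\nabla u|$ is bounded by Theorem 3.2 with $r=1$. Apply Lemma 3.1 on $[s,t]$ at $(y,ct)$. The semigroup properties give
$$\mathbb E\,u(s,Y)=u(t,y),\qquad \mathbb E\,\Psi(s,R,k)=\Psi(t,ct,k).$$
Hence $\mathbb E\,G(s,Y,R,k)\le0$, and so $G(s,Y,R,k)=0$ almost surely. The variable $Y$ has positive density, and $R>0$ almost surely. Consequently, there is a dense set $Z\subset M$ such that each $z\in Z$ has an $r>0$ with $G(s,z,r,k)=0$.

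*Two identities for the model.* Put $w(r)=\nu_{s,r}((k,\infty))$ and $\mathcal Bw=w''+(N-1)w'/r$. Equation (7), used with $c=r/s$, and the backward equation of (4) give
$$\Psi(s,r,k)=s^2\mathcal Bw+2srw'+(r^2+Ns-k)w.\tag{10}$$

By (1), $\chi_N^2(\lambda)$ has the law of $\chi^2_{N+2J}$, where $J$ is Poisson with mean $\lambda/2$. For Borel $\eta$ of at most linear growth, this gives
$$\partial_\lambda\mathbb E\,\eta(\chi^2_N(\lambda))=\tfrac12\Big(\mathbb E\,\eta(\chi^2_{N+2}(\lambda))-\mathbb E\,\eta(\chi^2_N(\lambda))\Big).$$
Adding two degrees of freedom adds an independent exponential variable of mean $2$. So for Lipschitz $\eta$, the right side equals $\mathbb E\,\eta'(\chi^2_{N+2}(\lambda))$.

Let $\widetilde w$ be defined like $w$, with $N+2$ in place of $N$. We obtain $w'=(r/s)(\widetilde w-w)$ and $\partial_r\Psi=2r\widetilde w$. Thus
$$\partial_r\Psi(s,r,k)=2sw'+2rw.\tag{11}$$
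We also see that $w(r)=\omega(r^2)$, where $\omega$ is smooth on $[0,\infty)$, $\omega'>0$, and $\omega(\infty)=1$.

*Identification of $M$.* For $z\in Z$, the pair $(r,k)$ is an interior minimum of $G(s,z,\cdot,\cdot)$. Since $\partial_k\Psi=-w$, the condition $\partial_kG=0$ gives $u=w(r)$. By (11), $\partial_rG=0$ then gives $|\nabla u|=w'(r)$. By (10), $G=0$ finally gives $Lu=\mathcal Bw(r)$.

By continuity, $u(s,\cdot)\ge\omega(0)$ on $M$. Since $u(s,\cdot)<1$ on $Z$ and the heat kernel is positive, $u(s,\cdot)<1$ on $M$. Hence $v=\omega^{-1}(u(s,\cdot))$ is a smooth function on $M$. Using $w'=2r\omega'$ and $\mathcal Bw=4r^2\omega''+2N\omega'$, the chain rule gives
$$|\nabla v|^2=4v,\qquad Lv=2N$$
on $Z$, and therefore on $M$. It follows that $\Gamma_2(v)=4N$. On the other hand,
$$\Gamma_2(v)=|\mathrm{Hess}\,v|^2+\mathrm{Ric}_V(\nabla v,\nabla v)\ge\frac{(\Delta v)^2}n+\frac{(2N-\Delta v)^2}{N-n}\ge4N.$$
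Equality throughout forces $\mathrm{Hess}\,v=2I$.

A complete connected manifold that carries such a function is isometric to $\mathbb R^n$ (Tashiro, 1965). At the minimum point of $v$, we have $2N=Lv=\Delta v=2n$. So $N=n$, and $V$ is constant. $\square$

### Proof of Theorem 4.2

The choice $\Theta=-1$ shows that $P_s1=1$ for all $s$. Let $f\in C_c^\infty(M)$ and $\sigma^2=P_s(f^2)(x)-(P_sf(x))^2$. Fix $\zeta\in T_xM$. For small $\delta>0$, take $t=s+\delta$ and $y=\exp_x(\delta\zeta)$, so that $d=\delta|\zeta|$.

Cauchy–Schwarz and (3) with $\Theta(a)=(a-1)^2$ give
$$\big(P_tf(y)-P_sf(x)\big)^2\le\sigma^2\Big(\int\ell^2d\mu_s-1\Big).$$
The function $h_t^2/h_s$ is a multiple of $h_{st/(2s-t)}$. Computing the factor gives
$$\int\ell^2d\mu_s=\Big(1-\frac{\delta^2}{s^2}\Big)^{-N/2}\exp\frac{\delta^2|\zeta|^2}{s-\delta}.$$
Divide by $\delta^2$ and let $\delta\to0$. With $u=P_sf$, we get
$$\Big(\tfrac12Lu+\langle\nabla u,\zeta\rangle\Big)^2\le\sigma^2\Big(\frac N{2s^2}+\frac{|\zeta|^2}s\Big).$$
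Optimizing over $\zeta$ yields
$$\sigma^2-s|\nabla P_sf|^2\ \ge\ \frac{s^2}{2N}(LP_sf)^2.$$
Insert the expansion $P_s=I+sL/2+s^2L^2/8+o(s^2)$, applied to $f$ and $f^2$. The left side becomes $s^2\Gamma_2(f)/2+o(s^2)$. Letting $s\to0$ gives $\Gamma_2(f)\ge(Lf)^2/N$. $\square$

### Proof of Proposition 4.3

Suppose that a kernel $K$ exists for every triple of times. Take a triple with $2/\tau_2=1/\tau_1+1/\tau_3$. For every Borel set $E\subset S^3$,
$$I_i:=\tau_i^{3/2}P_{\tau_i}\mathbf 1_E(x)=(2\pi)^{-3/2}\int_{\mathbb R^3}e^{-|z|^2/(2\tau_i)}K(z,E)\,dz.$$
By Cauchy–Schwarz, $I_2^2\le I_1I_3$. Divide by the squared volume of $E$ and let $E$ shrink to the antipode $-x$. The continuous function
$$\Lambda(\lambda)=\log\big(\lambda^{-3/2}p_{1/\lambda}(x,-x)\big)+\frac{\pi^2\lambda}2$$
is then midpoint convex, and hence convex.

The classical formula for the heat kernel of $S^3$ at distance $\vartheta$ is
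$$p_\tau=\frac{e^{\tau/2}}{(2\pi\tau)^{3/2}}\sum_{j\in\mathbb Z}\frac{\vartheta+2\pi j}{\sin\vartheta}\,e^{-(\vartheta+2\pi j)^2/(2\tau)}.$$
As $\vartheta\to\pi$, the terms $j=0,-1$ contribute $2(\pi^2/\tau-1)e^{-\pi^2/(2\tau)}$ to the sum. The remaining terms, paired as $j$ and $-1-j$, are exponentially smaller as $\tau\to0$. Hence $\Lambda(\lambda)=\log\lambda+O(1)$ as $\lambda\to\infty$. But a convex function that tends to $+\infty$ grows at least linearly, which is a contradiction. $\square$
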